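# The Long-Run Behavior of the Saddle-Point Subgradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant stepsize $\alpha$, the projected subgradient method solves a convex-concave problem on average, up to an error of order $\alpha$. We ask where its iterates go and what this error actually is. The iterates first approach the convex set of recurrent points of the continuous-time method. When this set is bounded and the function is differentiable on it, we prove that over the next $O(\alpha^{-2})$ iterations they perform projected gradient ascent of kinetic energy on this set. For semialgebraic problems they then remain near its stationary points, and their energy bounds the error level. For almost every solvable linear program, we identify finitely many possible limit tori and the exact leading term of the error of the averages. The results extend to stepsizes such as $\alpha/\sqrt{k}$. We also show that, under the Slater condition and with a bounded optimal set, small stepsizes keep the iterates bounded without truncation of the multipliers.

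**Keywords:** saddle-point problems, Arrow–Hurwicz–Uzawa method, averaging, error level, limit sets, linear programming.

## 1 Introduction

We study the method of Arrow, Hurwicz, and Uzawa [1] for finding a saddle point of a convex-concave function $\mathcal L$ over a product $X\times M$ of closed convex sets:

$$x_{k+1}=\mathcal P_X[x_k-\alpha_k\mathcal L_x(x_k,\mu_k)],\qquad \mu_{k+1}=\mathcal P_M[\mu_k+\alpha_k\mathcal L_\mu(x_k,\mu_k)].\tag{1}$$

Nedić and Ozdaglar [15] analyzed this method with a constant stepsize $\alpha$ and the averaging of Nemirovski and Yudin [17]. If the subgradients are bounded by $L$, the averages are approximate saddle points, up to a term of order $1/k$ and an *error level* $\alpha L^2$. For Lagrangians, they control the subgradients by projecting the multipliers on a ball computed from a Slater vector.

These estimates leave open what the method does in the long run. Where do the iterates go, and what is the true error level? The question arises for every stepsize rule with $\sum_k\alpha_k^2=\infty$, so we treat constant and diminishing stepsizes together.

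The answer is known in continuous time. Trajectories approach a convex set $\Omega$ on which the motion is a linear rotation. This goes back to Dafermos and Slemrod [7], and was developed for saddle-point problems by Holding and Lestas [10] and Hauswirth et al. [9]. In discrete time, stochastic approximation theory places the limit points in chain transitive sets of the flow [4, 11]. A compact $\Omega$ is itself chain transitive, so this does not distinguish among its orbits.

Bailey and Piliouras showed that related learning dynamics move from an interior equilibrium toward the boundary [2], and described the trajectories of a lazily projected variant in $2\times2$ games [3]. Without constraints, the outward drift is captured by the modified equations of Lu [13] and Rosca et al. [20]. With constraints, it competes with projections that may act only in short bursts, and a Taylor expansion of the iteration is no longer available.

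Our first result determines the net effect of this competition. Write the rotation on $\Omega$ as $\dot u=-Ju$, with kinetic energy $E(u)=\frac12\|Ju\|^2$. In the rotating frame, and in the slow time $\tau=\sum_k\alpha_k^2$, the iterates follow

$$\frac{dw}{d\tau}\in\tfrac12\nabla E(w)-\mathcal N_\Omega(w),$$

where $\mathcal N_\Omega$ is the normal cone. We assume only that $\Omega$ is bounded and that $\mathcal L$ is differentiable at its points. For semialgebraic problems, we deduce that the iterates stay near stationary points of this ascent. The energy reached then replaces $L^2$ in the error level.

Our second group of results concerns Lagrangians. We show that a bounded set of saddle points forces $\Omega$ to be bounded, so the ball of [15] can be omitted when the stepsize is small. For almost every solvable linear program, we obtain an exact expansion. The averages equal $z^*+\alpha d+o(\alpha)$ in the long run, where $d$ belongs to an explicit finite list, and their duality gap is $\alpha E+o(\alpha)$. The initial point affects which entry of the list occurs. A program with $n$ variables has at least $n$ stable regimes in which one of the two averages has no error level at all.

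Several of our tools have precedents. Passing to a rotating frame is the classical device of averaging theory. Identifying a limit through inequalities for squared distances comes from the theory of monotone evolution equations [6]. Slow motion along a set of minimizers was studied for stochastic gradient descent by Li, Wang, and Arora [12], and expansion and extrapolation of its stepsize bias by Dieuleveut, Durmus, and Bach [8]. Our results are specific to simultaneous updates: with alternating updates, the averages in matrix games converge at rate $1/k$ [14].

Section 2 describes the method and its continuous-time counterpart. Section 3 derives the slow motion and its consequences. Section 4 treats Lagrangians, Section 5 treats linear programs, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and Terminology

A prime denotes transposition, without complex conjugation, and $\|\cdot\|$ is the Euclidean norm. Components of iterates carry superscripts. For a closed convex set $Y$, we write $\mathcal P_Y$ for the projection and $\mathcal N_Y(y)$ for the normal cone. We repeatedly use the following fact: if a curve in $Y$ has a two-sided derivative as it passes through $y$, then this derivative is orthogonal to $\mathcal N_Y(y)$.

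### 2.2 The Problem and the Method

Let $X\subset\mathbb R^n$ and $M\subset\mathbb R^m$ be closed and convex, and let $Z=X\times M$. The function $\mathcal L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is continuous, convex in $x$ for each $\mu\in M$, and concave in $\mu$ for each $x\in X$. The map

$$F(z)=\partial_x\mathcal L(z)\times(-\partial_\mu\mathcal L(z)),\qquad z\in Z,$$

is monotone, has a closed graph, and is bounded on bounded sets. We assume that a saddle point $z^*$ exists. In Sections 2 and 3 we place the origin at $z^*$, and we write $Z_\rho=\{z\in Z\mid\|z\|\le\rho\}$.

A *run* is a sequence $z_k=(x_k,\mu_k)$ in $Z$ generated by (1), that is,

$$z_{k+1}=\mathcal P_Z[z_k-\alpha_ks_k],\qquad s_k\in F(z_k),$$

with $\alpha_0\ge\alpha_1\ge\dots>0$ and $\sum_k\alpha_k^2=\infty$. Every tail of a run is a run. We set

$$t_k=\sum_{i<k}\alpha_i,\qquad\tau_k=\sum_{i<k}\alpha_i^2,\qquad\hat z_k=(\hat x_k,\hat\mu_k)=\frac1{t_k}\sum_{i<k}\alpha_iz_i.$$

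For a constant stepsize, $\hat z_k$ is the ordinary average and $\tau_k/t_k=\alpha$. We also define

$$v_k=\frac{z_k-z_{k+1}}{\alpha_k},\qquad\nu_k=v_k-s_k,\qquad p_k=-\nu_k'v_k.$$

The properties of the projection give

$$\|v_k\|\le\|s_k\|,\qquad\nu_k\in\mathcal N_Z(z_{k+1}),\qquad p_k\ge0.\tag{2}$$

For any $u=(x,\mu)\in Z$, it follows that

$$\mathcal L(x_i,\mu)-\mathcal L(x,\mu_i)\le s_i'(z_i-u)\le v_i'(z_i-u)+\alpha_ip_i.$$

Moreover, $2\alpha_iv_i'(z_i-u)=\|z_i-u\|^2-\|z_{i+1}-u\|^2+\alpha_i^2\|v_i\|^2$. Summation and convexity yield a version of the basic estimate of [15]:

$$t_k\big(\mathcal L(\hat x_k,\mu)-\mathcal L(x,\hat\mu_k)\big)\le\tfrac12\|z_0-u\|^2+\sum_{i<k}\alpha_i^2\big(\tfrac12\|v_i\|^2+p_i\big).\tag{3}$$

### 2.3 The Recurrent Set

The operator $F+\mathcal N_Z$ is maximal monotone, and its zeros are the saddle points [19]. By [6, Theorem 3.1], the inclusion

$$-\dot z\in F(z)+\mathcal N_Z(z)\tag{4}$$

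has a unique Lipschitz solution $S_tz$, $t\ge0$, from each $z\in Z$. Its speed is at most the norm of any element of $F(z)$, and each map $S_t$ is nonexpansive.

The *recurrent set* $\Omega$ is the union of the bounded solutions of (4) that are defined for all $t\in\mathbb R$. The next lemma is essentially known [7, 10]. We prove it in the form that we need.

**Lemma 1** *(Structure of the Recurrent Set)*

(a) The set $\Omega$ is closed and convex. There is a skew-symmetric matrix $J$ such that $R_t=e^{-tJ}$ maps $\Omega$ onto itself and agrees there with $S_t$ for $t\ge0$. We have $Ju\in F(u)+\mathcal N_Z(u)$ for $u\in\Omega$, and the set of saddle points is $\Omega\cap\ker J$.

(b) As $t\to\infty$, $\operatorname{dist}(S_tz,\Omega)\to0$ uniformly on bounded sets. The limit $\pi(z)=\lim_{t\to\infty}R_{-t}S_tz$ exists and defines a nonexpansive retraction of $Z$ onto $\Omega$.

**Proof.** (a) The compact sets $S_t(Z_\rho)$ decrease with $t$. Their intersection $\Omega_\rho$ therefore attracts $Z_\rho$ uniformly and satisfies $S_t\Omega_\rho=\Omega_\rho$. Thus $\Omega=\bigcup_\rho\Omega_\rho$. A nonexpansive map of a compact metric space onto itself is an isometry, so $S_t$ is an isometry of $\Omega$ that fixes $0$. Hence $\Omega\cap Z_\rho=\Omega_\rho$, and $\Omega$ is closed.

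Let $u,w\in\Omega$ and $\theta\in[0,1]$. The point $S_t((1-\theta)u+\theta w)$ is within $\theta\|u-w\|$ of $S_tu$ and within $(1-\theta)\|u-w\|$ of $S_tw$. It must therefore equal $(1-\theta)S_tu+\theta S_tw$. Consequently, convex combinations of solutions in $\Omega$ are solutions, and $\Omega$ is convex.

Since $S_t$ preserves inner products on $\Omega$, it extends to an orthogonal map of the span of $\Omega$. Extend it by the identity on the orthogonal complement. These maps form a continuous semigroup of orthogonal matrices, so they equal $e^{-tJ}$ with $J$ skew-symmetric. The remaining claims follow from (4) and the closedness of the graph of $F+\mathcal N_Z$.

(b) Uniform attraction was shown above. Any cluster point $u$ of $R_{-t}S_tz$ lies in $\Omega$, and $\|R_{-t}S_tz-u\|=\|S_tz-S_tu\|$ is nonincreasing. Hence the limit exists. Each map $R_{-t}S_t$ is nonexpansive and fixes $\Omega$ pointwise. ∎

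## 3 Slow Motion of the Iterates

Throughout this section we impose the following condition. It holds if $Z$ is compact, and Section 4 verifies it for Lagrangians.

**Assumption 1** *(Bounded Recurrent Set)* The set $\Omega$ is bounded.

### 3.1 Basic Relations

For $0<\delta\le1$, we call a run *$\delta$-settled* if $\alpha_0\le\delta$ and $\operatorname{dist}(z_k,\Omega)\le\delta$ for all $k$. Let $\tilde z(t)$ be the piecewise linear path with $\tilde z(t_k)=z_k$.

**Lemma 2** Let $\rho$ be large enough that $\Omega\subset Z_{\rho-1}$, and consider runs with $z_0\in Z_\rho$.

(a) For each $T$, we have $\sup_{t\le T}\|\tilde z(t)-S_tz_0\|\to0$ as $\alpha_0\to0$, uniformly over these runs.

(b) For each $\delta\in(0,1]$ there are $\bar\alpha,T>0$ with the following property. If $\alpha_0\le\bar\alpha$, the run stays in $Z_{\rho+1}$, and its tail from any $k$ with $t_k\ge T$ is $\delta$-settled.

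**Proof.** (a) Let $L$ bound $F$ on $Z_{\rho+1}$, and let $y(t)=S_tz_0\in Z_\rho$. Write $-\dot y=s+\nu$ with $s\in F(y)$ and $\nu\in\mathcal N_Z(y)$, so that $\|\nu\|\le2L$.

Suppose $z_k\in Z_{\rho+1}$. On $[t_k,t_{k+1}]$, the path $\tilde z$ is within $\alpha_0L$ of both $z_k$ and $z_{k+1}$. Monotonicity gives $(s_k-s)'(z_k-y)\ge0$ and $(\nu_k-\nu)'(z_{k+1}-y)\ge0$. Hence, almost everywhere on this interval,

$$\tfrac12\tfrac{d}{dt}\|\tilde z-y\|^2=-(s_k-s+\nu_k-\nu)'(\tilde z-y)\le6L^2\alpha_0.$$

If $12L^2\alpha_0T\le1$, induction on $k$ gives $\|\tilde z(t)-y(t)\|^2\le12L^2\alpha_0t$ on $[0,T]$.

(b) Choose $T\ge1$ such that $\operatorname{dist}(S_tz,\Omega)\le\delta/2$ for all $z\in Z_\rho$ and $t\ge T$. Choose $\bar\alpha\le\delta$ such that the error in (a) is at most $\delta/2$ on $[0,3T]$. Then $z_k\in Z_{\rho+1}$ when $t_k\le3T$, and $\operatorname{dist}(z_k,\Omega)\le\delta$ when $T\le t_k\le3T$. The first index with $t_k\ge T$ has $t_k\le2T$ and $z_k\in Z_\rho$. Restart the argument there and repeat. ∎

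The rest of this section also requires the following.

**Assumption 2** *(Differentiability on the Recurrent Set)* The set $F(u)$ is a single vector for each $u\in\Omega$.

Individual steps can be strongly affected by the projection. The next lemma shows that, on average, the velocity is nevertheless that of the rotation.

**Lemma 3** *(Mean Velocity)* Let $e_k=p_k+\|v_k-Jz_k\|$. For each $\eta>0$ there is $\delta>0$ such that every $\delta$-settled run satisfies

$$\sum_{i<k}\alpha_i^2e_i\le\eta(1+\tau_k)\qquad\text{for all }k.$$

**Proof.** Let $l$ be the first index with $t_l\ge1$. We first show that $\sum_{i<l}\alpha_ie_i\to0$ uniformly as $\delta\to0$. By compactness, it suffices to consider a sequence of runs with $\delta\to0$ and $z_0\to u\in\Omega$. By Lemma 2(a), their paths converge uniformly on $[0,2]$ to $u(t)=R_tu$.

Regard $z_i$, $s_i$, and $v_i$ as step functions of $t$. All three are uniformly bounded. The first two converge pointwise to $u(t)$ and $F(u(t))$, by Assumption 2 and the closed graph of $F$. They therefore converge in $L^2$. The third is $-d\tilde z/dt$, so it converges weakly in $L^2$ to $Ju(t)$.

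Now observe that

$$p_i+\|v_i-Jz_i\|^2=(s_i-2Jz_i)'v_i+\|Jz_i\|^2.$$

The right-hand side is affine in $v_i$, so weak convergence suffices to conclude that

$$\sum_{i<l}\alpha_i\big(p_i+\|v_i-Jz_i\|^2\big)\to\int_0^1\big(F(u(t))-Ju(t)\big)'Ju(t)\,dt.$$

The integrand vanishes, because $Ju(t)-F(u(t))$ is normal to $Z$ and $-Ju(t)$ is the velocity of a curve in $Z$. Since $p_i\ge0$, the Cauchy–Schwarz inequality proves the claim.

Divide a run into consecutive blocks, each ending as soon as its stepsizes sum to at least $1$. For small $\delta$, every block has $\sum\alpha_ie_i\le\eta$. It therefore contributes to $\sum\alpha_i^2e_i$ at most $\eta$ times its first stepsize. For the first block, that stepsize is at most $1$. For any later block, monotonicity of the stepsizes bounds it by the sum of $\alpha_i^2$ over the preceding block. Adding these bounds proves the lemma. ∎

The basic iterate relations of [15] compare the iterates with a fixed point. We compare them with a point that moves along a recurrent orbit. Put

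$$Q=J'J=-J^2,\qquad E(z)=\tfrac12z'Qz,\qquad w_k=R_{-t_k}z_k.$$

Below, $C$ denotes constants that do not depend on the run.

**Lemma 4** *(Comparison with a Moving Point)* For every $1$-settled run and every $u\in\Omega$,

$$\|w_{k+1}-u\|^2\le\|w_k-u\|^2+\alpha_k^2(Qw_k)'(w_k-u)+C\alpha_k^2(e_k+\alpha_k).$$

**Proof.** Let $u_k=R_{t_k}u$ and $d=z_k-u_k$, so that $\|d\|=\|w_k-u\|$. We have

$$u_{k+1}=u_k-\alpha_kJu_k-\tfrac12\alpha_k^2Qu_k+O(\alpha_k^3),$$

and therefore

$$\|z_{k+1}-u_{k+1}\|^2=\|d\|^2-2\alpha_k(v_k-Ju_k)'d+\alpha_k^2\big(\|v_k-Ju_k\|^2+(Qu_k)'d\big)+O(\alpha_k^3).$$

The first-order term decomposes as

$$(v_k-Ju_k)'d=(s_k-F(u_k))'d+(Ju_k-F(u_k))'(u_k-z_k)+\nu_k'(z_{k+1}-u_k)-\alpha_kp_k.$$

The first three terms on the right are nonnegative, by monotonicity, Lemma 1(a), and (2), respectively. For the second-order term,

$$\|v_k-Ju_k\|^2+(Qu_k)'d\le\|Jd\|^2+(Qu_k)'d+Ce_k=(Qz_k)'d+Ce_k.$$

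Finally, $(Qz_k)'d=(Qw_k)'(w_k-u)$, because $Q$ commutes with $R_t$. ∎

### 3.2 The Slow Flow

Consider the inclusion

$$\dot w\in\tfrac12Qw-\mathcal N_\Omega(w).\tag{5}$$

By monotonicity of the normal cone, the distance between two solutions grows by at most a factor $e^{\|Q\|\tau/2}$ in time $\tau$. Solutions are thus unique, and the next proof shows that they exist. We denote the solution from $u\in\Omega$ by $\Phi_\tau u$. Since $R_t$ preserves $\Omega$ and commutes with $Q$, it commutes with $\Phi_\tau$.

**Proposition 1** Let Assumptions 1 and 2 hold, and let $T,\epsilon>0$.

(a) There is $\delta>0$ such that every $\delta$-settled run satisfies

$$\|z_k-R_{t_k}\Phi_{\tau_k}\mathcal P_\Omega z_0\|\le\epsilon\qquad\text{whenever }\tau_k\le T.$$

(b) For each $z_0\in Z$ there are $\bar\alpha,\bar t>0$ such that every run from $z_0$ with $\alpha_0\le\bar\alpha$ satisfies

$$\|z_k-R_{t_k}\Phi_{\tau_k}\pi(z_0)\|\le\epsilon\qquad\text{whenever }t_k\ge\bar t\text{ and }\tau_k\le T.$$

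**Proof.** (a) Take a sequence of $\delta$-settled runs with $\delta\to0$ and $z_0\to u_0\in\Omega$. By Lemma 2, runs from $u_0$ with $\alpha_0\to0$ provide such a sequence for every $u_0\in\Omega$. Lemmas 3 and 4 give

$$\|w_l-u\|^2-\|w_k-u\|^2\le\sum_{i=k}^{l-1}\alpha_i^2(Qw_i)'(w_i-u)+o(1),$$

uniformly over $u\in\Omega$ and $k<l$ with $\tau_l\le T+1$. The choice $u=\mathcal P_\Omega w_k$ shows that

$$\|w_l-w_k\|^2\le C(\tau_l-\tau_k)+o(1).$$

The piecewise linear paths through the points $(\tau_k,w_k)$ are therefore equicontinuous. A subsequence converges uniformly to a path $w:[0,T]\to\Omega$ with $w(0)=u_0$ and

$$\|w(b)-u\|^2-\|w(a)-u\|^2\le\int_a^b(Qw)'(w-u)\,d\tau\qquad(u\in\Omega,\ a\le b).\tag{6}$$

Let $D=\max_{a\le\tau\le b}\|w(\tau)-w(a)\|$. Taking $u=w(a)$ in (6) gives $D^2\le C(b-a)D$, so $w$ is Lipschitz. At each point of differentiability, (6) gives

$$(\tfrac12Qw-\dot w)'(u-w)\le0\qquad\text{for all }u\in\Omega.$$

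This is (5), so $w(\tau)=\Phi_\tau u_0$. Every sequence of settled runs with $\delta\to0$ has a subsequence of this kind, which proves (a).

(b) Fix a small $\delta$. Choose $\bar t$ at least as large as the time in Lemma 2(b), and such that $\|S_tz_0-R_t\pi(z_0)\|\le\delta$ for $t\ge\bar t$. Let $j$ be the first index with $t_j\ge\bar t$. For small $\alpha_0$, the tail from $j$ is $\delta$-settled, and

$$\|z_j-R_{t_j}\pi(z_0)\|\le2\delta,\qquad\tau_j\le\alpha_0(\bar t+1)\le\delta.$$

Apply (a), with $\epsilon/2$, to this tail. The result follows because $\Phi_\tau u$ is uniformly continuous on $[0,T]\times\Omega$ and commutes with $R_t$. ∎

For a constant stepsize, the iterates thus rotate on a scale of $1/\alpha$ iterations and change orbits on a scale of $1/\alpha^2$ iterations. The constraints and the nonlinearity of $\mathcal L$ affect the second motion only through $\Omega$ and $J$.

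The slow motion can also choose among saddle points. Let $\mathcal L=(\mu-2)x^1$, with $X$ the unit disc and $M=\mathbb R_+$. The saddle points are $(0,x^2,2)$ with $|x^2|\le1$, and $\Omega$ is the unit ball centered at $(0,0,2)$. The energy is $\frac12((x^1)^2+(\mu-2)^2)$. From every point of $\Omega$ that is not a saddle point, the slow flow approaches the equator $x^2=0$. Whichever saddle point the iterates circle at first, the center of the oscillation slides toward $(0,0,2)$.

Assumption 2 cannot be dropped. Let $\mathcal L=\mu|x|$ on $\mathbb R\times[1,2]$, and use the subgradient $\mu$ at $x=0$. Here $\Omega=\{0\}\times[1,2]$ and $J=0$, so (5) predicts no motion. However, $|x_k|+|x_{k+1}|\ge\alpha$, which gives $\mu_{k+2}\ge\min\{2,\mu_k+\alpha^2\}$.

### 3.3 Limit Sets and Error Levels

We now let $k\to\infty$ within a single run. The rest points of (5) form the compact, rotation-invariant set

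$$K=\{u\in\Omega\mid Qu\in\mathcal N_\Omega(u)\}.$$

These are the stationary points for maximizing $E$ over $\Omega$. Along a solution of (5), $\dot w$ is almost everywhere orthogonal to $\mathcal N_\Omega(w)$. Hence

$$\tfrac{d}{d\tau}E(w)=2\|\dot w\|^2.\tag{7}$$

**Proposition 2** Let Assumptions 1 and 2 hold, and suppose that $E(K)$ is finite. This last condition holds whenever $\mathcal L$, $X$, and $M$ are semialgebraic. For all $\rho,\epsilon>0$ there is $\bar\alpha>0$ such that each run with $\|z_0\|\le\rho$ and $\alpha_0\le\bar\alpha$ has a value $\bar E\in E(K)$ with the following properties.

(a) The iterates satisfy

$$\limsup_{k\to\infty}\operatorname{dist}\big(z_k,\{u\in K\mid E(u)=\bar E\}\big)\le\epsilon.$$

(b) For every $(x,\mu)\in Z$,

$$\limsup_{k\to\infty}\frac{t_k}{\tau_k}\big(\mathcal L(\hat x_k,\mu)-\mathcal L(x,\hat\mu_k)\big)\le\bar E+\epsilon.$$

Every bounded run with $\alpha_k\to0$ has these properties with $\epsilon=0$.

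**Proof.** We first verify finiteness for semialgebraic data. The closure $\Gamma$ of $\{R_t\}$ is a compact matrix group, and such groups are real algebraic sets [18]. By Lemma 1,

$$\Omega=\{u\mid\gamma u\in Z\text{ and }J\gamma u\in(F+\mathcal N_Z)(\gamma u)\text{ for all }\gamma\in\Gamma\}.$$

Quantifier elimination shows that $\Omega$ and $K$ are semialgebraic. Thus $K$ is a finite union of connected smooth manifolds [5]. On each of them, $\nabla E(u)\in\mathcal N_\Omega(u)$ is orthogonal to the tangent space, so $E$ is constant.

(a) By (7), the continuous function $\Delta(u)=E(\Phi_1u)-E(u)$ is nonnegative on $\Omega$ and vanishes exactly on $K$. Given $\epsilon_1>0$, make three choices.

1. Choose $\beta>0$ such that $\Delta(u)\le3\beta$ implies $\operatorname{dist}(u,K)\le\epsilon_1$.
2. Choose a nonempty finite set $\Lambda\subset\mathbb R\setminus E(K)$ that meets every open subinterval of $E(\Omega)$ of length $\beta$.
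3. Choose $\eta\in(0,\beta]$ such that $\operatorname{dist}(E(u),\Lambda)\le\eta$ implies $\Delta(u)\ge\eta$.

The first and third choices are possible by compactness.

By Lemma 2(b), we may pass to a $\delta$-settled tail with $\delta$ as small as we wish. Set $k_0=0$, and let $k_{j+1}$ be the first index with $\tau_{k_{j+1}}-\tau_{k_j}\ge1$. Put $u_j=\mathcal P_\Omega z_{k_j}$. Proposition 1(a) and (7) give

$$E(u_{j+1})\ge E(u_j)+\Delta(u_j)-\eta.\tag{8}$$

If $a\in\Lambda$ and $E(u_j)\ge a$, then $E(u_{j+1})\ge a$. Indeed, this follows from the choice of $\eta$ when $E(u_j)\le a+\eta$, and from $\Delta\ge0$ otherwise. Consequently, no point of $\Lambda$ lies strictly between $\liminf E(u_j)$ and $\limsup E(u_j)$, so these differ by at most $\beta$.

By (8), $\limsup\Delta(u_j)\le2\beta$. Hence $\operatorname{dist}(u_j,K)\le\epsilon_1$ for large $j$. Applying Proposition 1(a) between consecutive indices $k_j$ gives

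$$\limsup_{k\to\infty}\operatorname{dist}(z_k,K)\le(e^{\|Q\|}+1)\epsilon_1.$$

The level sets of $E$ in $K$ are finitely many disjoint compact sets, and each step has length at most $C\delta$. For small $\epsilon_1$ and $\delta$, the run eventually stays near just one of them.

(b) On a settled tail, $\frac12\|v_i\|^2+p_i\le E(z_i)+Ce_i$. Divide (3) by $\tau_k$, and use Lemma 3 and part (a) with a smaller tolerance. The terms before the settled tail are negligible because $\tau_k\to\infty$.

Finally, if the run is bounded and $\alpha_k\to0$, these arguments apply to its tails for every $\epsilon>0$. ∎

For a constant stepsize, part (b) replaces the error level $\alpha L^2$ of [15] by $\alpha\bar E+o(\alpha)$. Section 5 shows that this coefficient is exact for almost every solvable linear program.

## 4 Lagrangian Duality

Consider minimizing $f(x)$ subject to $g(x)\le0$ and $x\in X$, where $f$ and the components of $g$ are convex on $\mathbb R^n$. Let $f^*$ be the optimal value, and take

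$$\mathcal L(x,\mu)=f(x)+\mu'g(x),\qquad M=\mathbb R^m_+.$$

We return to the original coordinates, so rotations are now centered at $z^*$. If the primal optimal set is nonempty and bounded and $X$ contains a Slater vector, then the set of saddle points is nonempty and bounded [15, Section 4]. The next result needs neither differentiability nor boundedness of $X$.

**Proposition 3** Let the set of saddle points of the Lagrangian be nonempty and bounded.

(a) The set $\Omega$ is bounded.

(b) For each $\rho$ there are $\bar\alpha,C>0$ such that every run with $\|z_0\|\le\rho$ and constant stepsize $\alpha\le\bar\alpha$ satisfies, for all $k\ge1$,

$$\|z_k\|\le C,\qquad\|g(\hat x_k)^+\|\le\frac C{k\alpha},\qquad-\frac C{k\alpha}\le f(\hat x_k)-f^*\le\frac C{k\alpha}+C\alpha.$$

**Proof.** (a) Let $d$ be a recession direction of $\Omega$. Then so is each $R_td$, and so is their long-run mean $\bar d$, which is the projection of $d$ on $\ker J$. By Lemma 1, the ray from $z^*$ in direction $\bar d$ consists of saddle points. Hence $\bar d=0$.

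The $\mu$-components of $R_td$ are nonnegative, because $\Omega\subset X\times\mathbb R^m_+$. They are also trigonometric polynomials with mean zero, so they vanish. Thus $z^*+R_td=(x(t),\mu^*)$ solves (4), and $x(t)$ is a steepest descent trajectory of $\mathcal L(\cdot,\mu^*)$ on $X$. Almost everywhere,

$$\tfrac d{dt}\mathcal L(x(t),\mu^*)=-\|\dot x(t)\|^2=-\|Jd\|^2.$$

Since $x(t)$ is bounded, $Jd=0$, and so $d=\bar d=0$. A closed convex set with no nonzero recession direction is bounded.

(b) Lemma 2(b) bounds the iterates, and hence the subgradients. As in [16], summing $\mu_{i+1}\ge\mu_i+\alpha g(x_i)$ gives $g(\hat x_k)\le\mu_k/(k\alpha)$. The lower bound on the cost follows from $f(\hat x_k)\ge f^*-(\mu^*)'g(\hat x_k)$. The upper bound follows from (3) with $u=(x^*,0)$. ∎

For small stepsizes, then, neither the truncation of the multipliers nor the subgradient bound assumed in [15, Section 5] is needed. The constraint violation also has no error level.

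## 5 Exact Error Levels for Linear Programs

We now minimize $c'x$ subject to $Ax\le b$, with $X=\mathbb R^n$ and $M=\mathbb R^m_+$.

### 5.1 The Polytope of Amplitudes

Suppose that there is a nondegenerate optimal pair $z^*=(x^*,\mu^*)$. This means that the rows split into sets $B$ and $N$ such that $A_B$ is square and invertible, $\mu_B^*>0$, and $A_Nx^*<b_N$. Then $z^*$ is the only saddle point.

Take a singular value decomposition $A_B=U\Sigma V'$ with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. With $\mathrm i$ the imaginary unit, define

$$\zeta=V'(x-x^*)+\mathrm i\,U'(\mu_B-\mu_B^*)\in\mathbb C^n.$$

We call the entries of $|\zeta|=(|\zeta^1|,\dots,|\zeta^n|)$ the *amplitudes* of $z$. Let $G$ be the $m\times n$ matrix with blocks $G_B=-\mathrm iU$ and $G_N=A_NV$, and put

$$H_{jl}=|G_{jl}|,\qquad h=\mu^*+b-Ax^*>0,\qquad P=\{r\in\mathbb R^n\mid r\ge0,\ Hr\le h\}.$$

We also use the affine functions

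$$\psi_j(\zeta)=h_j-\operatorname{Re}\sum_l\overline{G_{jl}}\,\zeta^l=\begin{cases}\mu^j,&j\in B,\\(b-Ax)^j,&j\in N.\end{cases}$$

**Assumption 3** *(Generic Data)* There is a nondegenerate optimal pair. The numbers $\sigma_l$ are linearly independent over the rationals, and all entries of $H$ are positive. At each point of $P$, the active constraints have linearly independent gradients.

This holds for Lebesgue-almost every $(A,b,c)$ for which the program has a solution. Nondegeneracy is standard. The singular values of a matrix with a density have a joint density, and a zero entry of $U$ or $A_NV$ is a null event. Finally, for fixed $A$ and $B$, the map $(b,c)\mapsto(x^*,h)$ is a linear bijection. A dependence among active constraints confines $h$ to one of finitely many hyperplanes.

Let $P^*$ be the set of $r\in P$ for which there is $\lambda\in\mathbb R^m$ satisfying

$$\lambda\ge0,\qquad\lambda'(h-Hr)=0,\qquad(H'\lambda)_l=\tfrac12\sigma_l^2r_l\quad\text{whenever }r_l>0.\tag{9}$$

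Write $\mathbb T(r)=\{z\mid\mu_N=0,\ |\zeta|=r\}$ for the torus with amplitudes $r$.

**Lemma 5** Let Assumption 3 hold.

(a) We have $\Omega=\bigcup_{r\in P}\mathbb T(r)$. The energy on $\mathbb T(r)$ is $E(r)=\frac12\sum_l\sigma_l^2r_l^2$.

(b) We have $K=\bigcup_{r\in P^*}\mathbb T(r)$, and $P^*$ is finite. Each $r\in P^*$ has a unique multiplier $\lambda(r)$ in (9), and $h'\lambda(r)=E(r)$.

**Proof.** (a) Inclusion (4) reads

$$\dot x=-c-A'\mu,\qquad\dot\mu=Ax-b+\theta,\qquad\theta\ge0,\quad\theta'\mu=0.$$

It gives $\frac12\frac d{dt}\|z-z^*\|^2=-h_B'\theta_B-h_N'\mu_N$. On $\Omega$ this derivative vanishes, so $\theta_B=0$ and $\mu_N=0$. Hence $\zeta(t)=e^{\mathrm it\Sigma}\zeta(0)$, and the conditions $\mu_B\ge0$ and $\theta_N\ge0$ say that $\psi_j(\zeta(t))\ge0$ for all $j$ and $t$.

Conversely, every such rotation with $\mu_N=0$ solves (4). By Kronecker's theorem, the phases $(\sigma_1t,\dots,\sigma_nt)$ are dense modulo $2\pi$. Therefore

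$$\inf_t\psi_j(\zeta(t))=h_j-(H|\zeta(0)|)_j,$$

which proves (a).

(b) Maximizing over phases shows that a point with amplitudes $r$ belongs to $K$ exactly when $\Sigma^2r\in\mathcal N_P(r)$. This is equivalent to (9): where $r_l=0$, the multiplier of the constraint $r_l\ge0$ is $(H'\lambda)_l$, which is automatically nonnegative.

Each $r\in P^*$ is a critical point of the strictly convex function $E$ on the affine hull of the smallest face of $P$ containing $r$. Thus each face contributes at most one point. Uniqueness of $\lambda$ follows from Assumption 3, and (9) gives $h'\lambda=r'H'\lambda=E(r)$. ∎

### 5.2 The Leading Term of the Error

For $r\in P^*$ and $\lambda=\lambda(r)$, define $d(r)=(d_x,d_\mu)$ by

$$d_x=-A_B^{-1}\lambda_B,\qquad(d_\mu)_B=-(A_B')^{-1}A_N'\lambda_N,\qquad(d_\mu)_N=\lambda_N.$$

Since $c=-A_B'\mu_B^*$ and $b_B=A_Bx^*$, we have

$$c'd_x+b'd_\mu=h'\lambda=E(r).\tag{10}$$

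**Proposition 4** Let Assumption 3 hold. For each $\rho$ and each sufficiently small $\epsilon>0$, there is $\bar\alpha>0$ such that every run with $\|z_0\|\le\rho$ and $\alpha_0\le\bar\alpha$ has a unique $r\in P^*$ with the following properties.

(a) The iterates satisfy $\limsup_{k\to\infty}\operatorname{dist}(z_k,\mathbb T(r))\le\epsilon$.

(b) The averages satisfy

$$\limsup_{k\to\infty}\Big\|\frac{t_k}{\tau_k}(\hat z_k-z^*)-d(r)\Big\|\le\epsilon.$$

(c) Unless $z_k=z^*$ for some finite $k$, we have $r\ne0$, and hence $d(r)\ne0$.

If also $\alpha_k\to0$, the upper limits in (a) and (b) are zero.

We say that the run *selects* $r$.

**Proof.** (a) By Proposition 2 and Lemma 5, the run eventually stays near a finite union of disjoint tori. Its steps are too short to pass from one to another.

(b) Write $\mu_{k+1}=\mu_k+\alpha_k(Ax_k-b+\theta_k)$, where $\theta_k\ge0$ and $\theta_k'\mu_{k+1}=0$. Define a bounded sequence $y_k\ge0$ by

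$$y_k^j=\theta_k^j\quad(j\in B),\qquad y_k^j=\mu_k^j\quad(j\in N).$$

The iteration gives

$$\zeta_{k+1}+\alpha_kG'y_k=(I+\mathrm i\alpha_k\Sigma)\zeta_k.\tag{11}$$

Summing the updates of $\mu_B$ and $x$ also gives

$$\begin{aligned}
t_kA_B(\hat x_k-x^*)&=(\mu_k-\mu_0)_B-\sum_{i<k}\alpha_i(y_i)_B,\\
t_kA'(\hat\mu_k-\mu^*)&=x_0-x_k,\qquad t_k(\hat\mu_k)_N=\sum_{i<k}\alpha_i(y_i)_N.
\end{aligned}\tag{12}$$

Suppose that (b) fails along a sequence of runs with $\alpha_0\to0$. We may assume that all of them satisfy (a) with the same $r$. Deleting finitely many initial terms of a run does not change the upper limit in (b). By (a), applied with tolerances tending to zero, we may therefore assume that $\sup_i\operatorname{dist}(z_i,\mathbb T(r))\to0$.

In each run, choose $k$ such that the norm in (b) exceeds $\epsilon$, with $\tau_k\to\infty$ along the sequence. Put

$$\bar y=\frac1{\tau_k}\sum_{i<k}\alpha_iy_i,\qquad\omega_{jl}=\frac1{\tau_k}\sum_{i<k}\alpha_iy_i^j\operatorname{Re}\big(\overline{G_{jl}}\,\zeta_{i+1}^l\big),\qquad Y=1+\|\bar y\|_1.$$

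By (12), it suffices to show that $\bar y\to\lambda(r)$. We derive three relations along the sequence of runs.

First, take the squared modulus of component $l$ in (11), sum over the iterations, and divide by $\tau_k$. The terms quadratic in $y_i$ contribute at most $C\alpha_0Y$. Hence

$$\sum_j\omega_{jl}=\tfrac12\sigma_l^2r_l^2+o(Y).\tag{13}$$

Second, the amplitudes converge uniformly to $r$, so

$$|\omega_{jl}|\le H_{jl}r_l\bar y^j+o(Y).\tag{14}$$

Third, we claim that

$$h_j\bar y^j-\sum_l\omega_{jl}=\frac1{\tau_k}\sum_{i<k}\alpha_iy_i^j\psi_j(\zeta_{i+1})\le o(Y).\tag{15}$$

For $j\in B$, every summand is zero because $\theta_i^j\mu_{i+1}^j=0$. For $j\in N$, we have $y_{i+1}^j=[y_i^j-\alpha_i\psi_j(\zeta_i)]^+$, and thus

$$\alpha_iy_{i+1}^j\psi_j(\zeta_i)=y_{i+1}^j(y_i^j-y_{i+1}^j)\le\tfrac12\big((y_i^j)^2-(y_{i+1}^j)^2\big).$$

The sum of the left-hand sides is therefore bounded above. Replacing $\alpha_i$ by $\alpha_{i+1}$ changes it by $O(1)$, since the stepsizes are monotone. Replacing $\zeta_i$ by $\zeta_{i+2}$ then changes it by at most $C\alpha_0\tau_kY$. A shift of the index proves (15).

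Summing (15) over $j$ and using (13) gives $h'\bar y\le E(r)+o(Y)$. Since $h>0$, the numbers $Y$ are bounded. Pass to any subsequence along which $\bar y\to\lambda$ and $\omega_{jl}\to\bar\omega_{jl}$. Relations (14) and (15), together with $r\in P$, imply

$$h_j\lambda_j\le\sum_l\bar\omega_{jl}\le(Hr)_j\lambda_j\le h_j\lambda_j.$$

Equality holds throughout. Hence $\lambda'(h-Hr)=0$ and $\bar\omega_{jl}=H_{jl}r_l\lambda_j$. Substitution in (13) yields (9), so $\lambda=\lambda(r)$. This contradiction proves (b).

(c) Suppose $(Hr)_j<h_j$. For small $\epsilon$, part (a) shows that $\psi_j(\zeta_k)$ is eventually bounded below by a positive constant. If $j\in B$, this forces $y_k^j=0$. If $j\in N$, it drives $y_k^j$ to zero in finitely many steps and keeps it there. Thus

$$(Hr)_j<h_j\quad\Longrightarrow\quad y_k^j=0\text{ for all large }k.\tag{16}$$

If $r=0$, then $y_k=0$ eventually, and (11) gives $|\zeta_{k+1}^l|^2=(1+\alpha_k^2\sigma_l^2)|\zeta_k^l|^2$. The run is bounded and $\sum\alpha_k^2=\infty$, so $\zeta_k=0$ and $z_k=z^*$ eventually. If $r\ne0$, then $d(r)\ne0$ by (10).

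When $\alpha_k\to0$, apply (a) and (b) to the tails of the run. ∎

The exception in part (c) is rare. Fix $x_0\ne x^*$, $\mu_0$, and a stepsize sequence, and scale the stepsizes by $\alpha$. For each $k$ and each pattern of active projections, $x_k$ is a polynomial in $\alpha$ with constant term $x_0$. Finite termination therefore occurs for at most countably many values of $\alpha$.

By (10), for a constant stepsize the long-run duality gap is

$$c'\hat x_k+b'\hat\mu_k=\alpha E(r)+o(\alpha),$$

where $k\to\infty$ first and then $\alpha\to0$. This attains the bound of Proposition 2(b) at $(x,\mu)=(0,0)$. For $\alpha_k=\alpha/\sqrt{k+1}$ with $\alpha$ small and fixed, we obtain the exact limit

$$\frac{\sqrt k}{\log k}(\hat z_k-z^*)\to\frac\alpha2\,d(r).$$

The familiar upper bound $O(\log k/\sqrt k)$ for these weighted averages is thus their actual rate on almost every solvable linear program.

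### 5.3 Stable Regimes

It remains to show that different elements of $P^*$ do occur.

**Proposition 5** Let Assumption 3 hold.

(a) Let $r$ be a strict local maximizer of $E$ on $P$. There is a relatively open set $O\subset Z$ containing $\mathbb T(r)$ such that, for each $z_0\in O$, every run from $z_0$ with sufficiently small $\alpha_0$ selects $r$.

(b) Each of the $n$ nonzero vertices of $P$ on the coordinate axes is a strict local maximizer. A run that selects one of them satisfies either $\hat x_k-x^*=O(1/t_k)$ or $\hat\mu_k-\mu^*=O(1/t_k)$.

**Proof.** (a) Choose $\gamma>0$ such that, within distance $\gamma$ of $r$ in $P$, the point $r$ is the only maximizer of $E$ and the only element of $P^*$. Choose $a<E(r)$ above all values of $E$ at points of $P$ at distance exactly $\gamma$ from $r$. Let

$$W=\{u\in\Omega\mid\big\||\zeta(u)|-r\big\|<\gamma,\ E(u)>a\}.$$

This set is rotation-invariant and open in $\Omega$. By (7), the points $\Phi_\tau u$ with $u\in\overline W$ and $1\le\tau\le2$ form a compact, rotation-invariant subset of $W$. Consider a sufficiently settled run, with indices $k_j$ as in the proof of Proposition 2. By Proposition 1(a), if $\mathcal P_\Omega z_{k_j}\in W$, then $\mathcal P_\Omega z_{k_{j+1}}\in W$.

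Let $O$ consist of the points $z_0$ such that $\Phi_\tau\pi(z_0)\in W$ for some $\tau>0$. This set is relatively open and contains $\mathbb T(r)$. For $z_0\in O$ and small $\alpha_0$, Proposition 1(b) gives a settled tail whose first point projects into $W$. Infinitely many iterates then lie near $W$, so the selected torus is $\mathbb T(r)$.

(b) At the nonzero vertex on axis $l$, exactly one row $j$ of $Hr\le h$ is active. Its multiplier is $\lambda_j=\sigma_l^2r_l/(2H_{jl})>0$. Each active constraint $r_q\ge0$, $q\ne l$, has multiplier $H_{jq}\lambda_j>0$. Thus $\nabla E(r)$ lies in the interior of $\mathcal N_P(r)$, and $r$ is a strict local maximizer.

By (16), all components of $y_k$ except the $j$-th eventually vanish. Relations (12) now bound $t_k(\hat x_k-x^*)$ if $j\in N$, and $t_k(\hat\mu_k-\mu^*)$ if $j\in B$. ∎

Without projections, the fastest excited mode eventually dominates. With them, even the slowest mode can suppress all the others.

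The number of stable regimes can be exponential. Take a direct sum of $n/2$ generic two-variable programs with distinct singular values. By the proof of (b), its polytope has at least $2^{n/2}$ nondegenerate vertices with positive multipliers. These persist under small perturbations of the data.

The leading error can also be cancelled without knowing $d(r)$. For $z_0\in O$, the averages obtained with constant stepsizes $\alpha$ and $2\alpha$ satisfy

$$\limsup_{k\to\infty}\big\|2\hat z_k^{(\alpha)}-\hat z_k^{(2\alpha)}-z^*\big\|=o(\alpha).$$

With $\alpha_k=\alpha(k+1)^{-q}$, where $0<q\le\frac12$ and $\alpha$ is small, a single run from any initial point suffices. Since $\tau_{2k}/t_{2k}\sim2^{-q}\tau_k/t_k$, Proposition 4 gives

$$\frac{2^q\hat z_{2k}-\hat z_k}{2^q-1}=z^*+o(\tau_k/t_k).$$

## 6 Conclusions

With small stepsizes that are not square summable, the Arrow–Hurwicz–Uzawa method climbs the kinetic energy over the recurrent orbits of its continuous-time counterpart. This motion locates the limit sets of the iterates and bounds the error level of their averages. For generic linear programs it determines the leading error exactly, through the multipliers of a quadratic maximization problem over an explicit polytope.

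Two limitations remain. Our stepsize thresholds and remainder terms come from compactness and are not explicit. Also, the slow flow requires differentiability on the recurrent set. The example in Section 3.2 shows that a kink there can create an additional drift of the same order, and we have not described that drift in general.
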